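# Polynomial-Size Monitors of Nearly Optimal Entropy over Lossy Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When events can be lost, the best monitor that raises no false alarms is a subset construction, with up to $2^n$ states for an $n$-state property. We show that polynomially many states suffice if a monitor is judged by its *entropy*, the growth rate of the number of streams that it lets pass. For every finite state property, every loss model and every fixed $0<\varepsilon<1$, there is a polynomial-size deterministic monitor without false alarms whose entropy is within a factor $1+\varepsilon$ of the optimum. When each lost event leaves a marker, we determine the exponent exactly: the worst-case size is $n^{1+1/\varepsilon+o(1)}$. For a fixed alphabet and streams of bounded length, we also give one monitor whose guarantee holds at every length and for all Markov sources at once.

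**Keywords:** Runtime Verification · Lossy Event Streams · Approximate Determinization · Entropy

## 1 Introduction

Finite state properties are popular in run-time verification because they are cheap to check. The monitor keeps one state and makes one table lookup per event. This economy disappears when events are dropped, sampled or stripped of their data, since the monitor no longer knows which state the property is in.

Kushwaha, Purandare and Dwyer [1] gave a general model of such losses. They call a monitor *complete* if it never reports a false violation, and they show that the optimal complete monitor tracks the set of possible states. Its table can have exponentially many rows. They therefore ask for monitors of polynomial size, and suggest keeping some of the sets and redirecting transitions to supersets [1, §7]. They leave open which sets to keep and how much is lost.

In this paper, we answer these questions for a counting measure of quality. Every complete monitor must let pass the streams that some correct execution explains. Each further stream that it lets pass is a violation which the optimal monitor reports. The *entropy* of a monitor is the exponential growth rate of the number of streams that it lets pass. On a uniformly random stream over an alphabet $\Gamma$, a monitor of entropy $h$ stays silent for $t$ steps with a probability that decays at the exponential rate $\log|\Gamma|-h$.

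Let $n$ be the number of non-error states of the property, let $h$ be the optimal entropy, and fix $0<\varepsilon<1$. The paper makes four contributions.

(a) *Polynomial size suffices.* Entropy at most $(1+\varepsilon)h$ is achieved with $O(n^{1+1/\varepsilon}(1+h^{-1}\log^2 n))$ states if $h>0$, and with $O(n^3)$ states if $h=0$. A positive $h$ is at least $1/(2n^2)$, so the size is always polynomial. The monitor is computed in polynomial time from the nondeterministic form of the optimal monitor.

(b) *The exponent $1+1/\varepsilon$ cannot be lowered*, even when each lost event is just replaced by a marker.

(c) *Keeping sets and redirecting transitions loses nothing.* Monitors of the form suggested in [1] achieve the best entropy possible at every size.

(d) *The guarantee has a finite-length form.* For a fixed alphabet and a bound on the stream length, one monitor, of size polynomial in $n$ and that bound, approximates the optimum at every length and under every Markov source.

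These guarantees concern numbers and probabilities of streams. They do not promise that a particular violation is reported.

We outline the ideas in §2 and fix notation in §3. We prove (a) and (c) in §4, (b) in §5, and (d) in §6. §7 applies the results to specific loss types, and §8 discusses related work.

## 2 Overview

A small monitor must forget. The simplest way is to track the set of possible states for $k$ steps and then reset it to the set of all states. This can fail badly. Consider a cyclic property that allows $m$ arbitrary bits, then requires $m$ zeros, and repeats. Its entropy is $1/2$. Every string of length $k\le m$ can be read from some state, so the resetting monitor never raises an alarm.

The monitor ought to remember that the stream has used up its freedom. We give each state a *potential*, a discounted count of the strings that can be read from it. At a reset, the monitor remembers only the largest potential in its current set. It continues from the set of all states whose potential is at most that threshold.

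There are at most $n$ such sets. The total potential of each is at most $n$ times its threshold, so a reset costs at most $\log n$ bits of entropy. We reset once the stream has revealed about $(\log n)/\varepsilon$ bits, which makes the relative cost $\varepsilon$. Between resets the monitor distinguishes about $n^{1/\varepsilon}$ strings for each of $n$ starting states. This explains the exponent.

For the lower bound, consider packets protected by checksums, where a header announces in advance which checksum function will be used. With the header, a monitor only needs a running checksum. If the header is lost, the function can in effect be chosen after the monitor has decided what to forget. We construct a small family of functions in which some member always depends on the forgotten data. The monitor must then store almost everything that a checksum covers.

## 3 Basic Definitions

Notation: Logarithms are binary. For a language $K$, $K_t$ is the set of its strings of length $t$. The empty string is $\mathit{nil}$. A set of strings is *prefix-free* if no member is a proper prefix of another. $H$ denotes Shannon entropy. The mark ■ means that the proof is in the appendix.

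### 3.1 Properties, losses and monitors

A *property* $\phi$ is a DFA over $\Sigma$ whose only rejecting state is a trap, the error state. A *loss model* is a relation $R\subseteq\Sigma^*\times\Gamma$, with $\Gamma$ finite. Here $xR\gamma$ means that the symbol $\gamma$ may be observed in place of the events $x$. We use two examples.

- *Erasure loss* has $\Gamma=\Sigma\cup\{?\}$, and each event is observed as itself or as $?$. This is the dropped-count loss of [1] with count bound 1.
- *Hiding loss* has $\Gamma=\Sigma\setminus\Delta$, and the events of $\Delta$ are never observed [16]. Formally, $R=\{(x\gamma,\gamma)\mid x\in\Delta^*,\gamma\in\Gamma\}$.

**Definition 1 (Optimal NFA).** The NFA $\psi=(Q,\Gamma,\delta,q_0)$ has the transitions $\delta(q,\gamma)=\delta^\phi(q,R^{-1}(\gamma))$, with the error state and all unreachable states deleted. We write $n=|Q|$ and assume $n\ge2$. We put $L(p)=\{x\mid\delta(p,x)\neq\varnothing\}$ and $L=L(q_0)$. The streams in $L$ are *explainable*.

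The optimal complete monitor lets pass exactly $L$ [1, Theorem 3]. Our upper bounds use only $\psi$, so they hold for every loss model.

**Definition 2 (Monitor).** A monitor $D$ is a DFA over $\Gamma$ whose only rejecting state is a trap, the error state. Its *size* is the number of its other states. It is *complete* if $L\subseteq L(D)$.

### 3.2 Entropy

**Definition 3 (Entropy).** The entropy of a language $K$ is
$$h(K)=\limsup_{t\to\infty}\tfrac1t\log\max(1,|K_t|).$$
We write $h=h(L)$ and $h(D)=h(L(D))$.

The series $\sum_{x\in K}2^{-\lambda|x|}$ converges for $\lambda>h(K)$ and diverges for $0<\lambda<h(K)$. Every complete monitor has $h(D)\ge h$.

**Lemma 1.**

1. Either $h=0$ or $h\ge1/(2n^2)$, and the case can be decided in polynomial time.
2. If $h=0$, a complete monitor of entropy $0$ and size $O(n^3)$ can be computed in polynomial time.
3. For $\lambda>h$ and $p\in Q$,
$$v_p^*:=\sum_{x\in L(p)}2^{-\lambda|x|}\le n\left(\frac{n^2|\Gamma|\,2^{hn}}{1-2^{h-\lambda}}\right)^{n}.\qquad ■$$

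## 4 Potentials, Threshold Monitors, and Superposed Monitors

The construction has three parameters: a rate $\lambda>0$, a budget $M>4n$ and an integer depth $T\ge1$.

**Definition 4 (Potentials and anchors).** A *potential* assigns to each state $q$ a number $v_q\in\{1,2,4,\dots\}$. For $S\subseteq Q$ let
$$V(S)=\max_{q\in S}v_q,\qquad S^{\uparrow}=\{q\mid v_q\le V(S)\},$$
with $V(\varnothing)=0$. The nonempty sets $S^\uparrow$ are the *anchors*. The *weight* of a string $y$ at an anchor $A$ is
$$\omega_A(y)=2^{-\lambda|y|}\,\frac{V(\delta(A,y))}{V(A)}.$$
A string $y$ is *open* at $A$ if $|y|<T$ and every prefix of $y$, including $y$, has weight at least $1/M$. A string $y\gamma$ is a *phrase* at $A$ if $y$ is open and $y\gamma$ is not.

**Definition 5 (Threshold monitor).** The states are the pairs $(A,y)$ with $y$ open at $A$. The initial state is $(\{q_0\}^\uparrow,\mathit{nil})$. On the symbol $\gamma$, the state $(A,y)$ moves

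- to the error state, if $\delta(A,y\gamma)=\varnothing$;
- to $(A,y\gamma)$, if $y\gamma$ is open at $A$;
- to $(\delta(A,y\gamma)^\uparrow,\mathit{nil})$ otherwise.

If a stream $x$ leads to $(A,y)$, then $\delta(q_0,x)\subseteq\delta(A,y)$, by induction on $x$. So the monitor is complete for every potential. Its size and entropy are controlled by the following condition.

**Definition 6 (Calibration).** A potential is *calibrated* if
$$\sum_{y\in Y}2^{-\lambda|y|}\,V(\delta(p,y))\le2v_p\tag{1}$$
for every anchor $A$, every $p\in A$, and each of these sets $Y$: the phrases at $A$, and the open strings at $A$ of any one length.

All these sets $Y$ are prefix-free.

**Lemma 2.** Let $\alpha=\log(4n)/\log M$ and $\theta=\log(4n)/T$. For a calibrated potential, the threshold monitor $D$ has size at most $4nMT$, and $h(D)\le(1+\alpha)\lambda+\theta$.

*Proof.* Let $\kappa_A=\sum_{p\in A}v_p/V(A)$. Then $\kappa_A\le n$. The anchors containing a given state $p$ have distinct values $V(A)$, all powers of two and at least $v_p$. Hence $\sum_A\kappa_A\le2n$.

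Since $V(\delta(A,y))\le\sum_{p\in A}V(\delta(p,y))$, inequality (1) gives
$$\sum_{y\in Y}\omega_A(y)\le2\kappa_A\tag{2}$$
for each set $Y$ of Definition 6.

*Size.* By (2), there are at most $2\kappa_AM$ open strings of each length at $A$. Summing over $T$ lengths and all anchors gives $4nMT$.

*Entropy.* Let $y$ be a phrase at $A$. Applying (1) to a state $p\in A$ that maximizes $V(\delta(p,y))$ shows that $\omega_A(y)\le2$. Moreover, either $\omega_A(y)<1/M$ or $|y|=T$. In both cases
$$\omega_A(y)^\alpha\,2^{-\theta|y|}\le\frac{2^\alpha}{4n}.$$
Together with (2) and $\alpha<1$, this yields
$$\sum_{y\text{ phrase at }A}\omega_A(y)^{1+\alpha}\,2^{-\theta|y|}\le2^{\alpha-1}<1.\tag{3}$$

A stream in $L(D)$ consists of phrases $y_1,\dots,y_r$, which lead through anchors $A_0,\dots,A_r$, followed by a string open at $A_r$. Let $\mu=(1+\alpha)\lambda+\theta$. Since $V(S^\uparrow)=V(S)$, the potentials telescope:
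$$\prod_{i=1}^r\omega_{A_{i-1}}(y_i)^{1+\alpha}\,2^{-\theta|y_i|}=2^{-\mu|y_1\cdots y_r|}\left(\frac{V(A_r)}{V(A_0)}\right)^{1+\alpha}.$$
By (3), the left side sums to at most $2^{(\alpha-1)r}$ over all sequences of $r$ phrases. Also $V(A_r)\ge1$, and there are at most $4nMT$ choices for the final open string. Therefore
$$\sum_{x\in L(D)}2^{-\mu|x|}\le4nMT\cdot V(A_0)^{1+\alpha}\sum_{r\ge0}2^{(\alpha-1)r}<\infty,$$
and $h(D)\le\mu$. □

We can find a calibrated potential without computing the sums $v_p^*$. The *doubling procedure* starts with all $v_p=1$. For each anchor it lists the open strings in order of length, and then the phrases, and tests (1) on each list. When a test fails for a state $p$, it doubles $v_p$ and starts again.

**Lemma 3.** Each pass of the doubling procedure takes time polynomial in $n$, $M$, $T$, $|\Gamma|$ and the bit lengths of $2^{-\lambda}$ and $v$. If $\lambda>h$, the procedure stops after at most $\sum_p\log v_p^*$ doublings.

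*Proof.* A list of open strings that passes its tests has at most $2nM$ members, by (2). The next list is found among their one-symbol extensions, and so are the phrases. This gives the time bound.

Let $\lambda>h$. We show that $v\le v^*$ throughout. This holds initially, because $\mathit{nil}\in L(p)$. Suppose that (1) fails for $p$ and $Y$. For each $y\in Y\cap L(p)$, choose a state $q_y\in\delta(p,y)$ of largest potential. As $Y$ is prefix-free, the sets $y\cdot L(q_y)$ are disjoint subsets of $L(p)$. Hence
$$2v_p<\sum_y2^{-\lambda|y|}v_{q_y}\le\sum_y2^{-\lambda|y|}v^*_{q_y}\le v_p^*.$$
So doubling $v_p$ preserves $v\le v^*$. □

**Theorem 1.** Let $0<\varepsilon<1$ and $h>0$. There is a complete monitor $D$ with $h(D)\le(1+\varepsilon)h$ and size
$$O\!\left((4n)^{1+1/\varepsilon}\left(1+\frac{\log^2n}{\varepsilon^2h}\right)\right),$$
where the implied constant is absolute. For rational $\varepsilon$, it can be computed from $\psi$ deterministically, in time polynomial in $n^{1/\varepsilon}$ and the input length.

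*Proof.* Put
$$N=4n,\qquad\beta=\frac{\varepsilon^2}{8\log N},\qquad M=2\lceil N^{1/\varepsilon}\rceil,\qquad T=\left\lceil\frac{\log N}{\beta\lambda}\right\rceil.$$
Increasing $M$ or $T$ by a bounded factor is harmless, so they need not be computed exactly. In Lemma 2 we have $\theta\le\beta\lambda$ and
$$\alpha\le\frac{\log N}{1+(\log N)/\varepsilon}=\varepsilon-\frac{\varepsilon^2}{\log N+\varepsilon}\le\varepsilon-4\beta.$$

Suppose that we have a calibrated potential for some $\lambda\le(1+\beta)h$. Then
$$h(D)\le(1+\varepsilon-3\beta)\lambda\le(1+\varepsilon)h.$$
Moreover $h\le h(D)\le2\lambda$, so $NMT$ satisfies the stated size bound.

It remains to find such a $\lambda$. Cover the interval $[1/(2n^2),\,2\log|\Gamma|]$ by a grid of polynomially many rates, with consecutive ratios at most $1+\beta/3$. Choose them so that each $2^{-\lambda}$ is a rational of polynomial bit length. By Lemma 1(1), some grid point lies in $[(1+\beta/2)h,(1+\beta)h]$. At that point $\lambda-h\ge\beta/(4n^2)$. Lemmas 1(3) and 3 then bound the number of doublings by a fixed polynomial in $n$, $\log|\Gamma|$ and $1/\varepsilon$.

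Run the procedure at every grid point with that limit on the number of doublings, and take the smallest $\lambda$ at which it succeeds. □

*Remark 1 (Approximate determinization).* The theorem applies to any NFA with accepting states. Delete the states that lie on no accepting run, and make the rest accepting. Every string of the new language extends to one of the old language by fewer than $n$ symbols, so the entropy is unchanged. Thus, for fixed $\varepsilon$, every NFA has a polynomial-size deterministic over-approximation with at most $1+\varepsilon$ times its entropy.

Different states of a threshold monitor may represent the same set $\delta(A,y)$. The scheme of [1, §7] keeps each set at most once. We now show that this restriction costs nothing.

**Definition 7 (Superposed form).** A monitor is in *superposed form* if its states are distinct subsets of $Q$, its error state is $\varnothing$, its initial state contains $q_0$, and its transitions satisfy $\delta'(S,\gamma)\supseteq\delta(S,\gamma)$.

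Such a monitor is complete.

**Theorem 2.** For every complete monitor $D$ there is a monitor in superposed form whose size and entropy are at most those of $D$.

*Proof.* Label each reachable state $s$ of $D$ by the union $\Lambda(s)$ of the sets $\delta(q_0,x)$ over all streams $x$ leading to $s$. Then $\Lambda(\delta_D(s,\gamma))\supseteq\delta(\Lambda(s),\gamma)$. By completeness, the error state has the empty label.

Fix $\lambda>h(D)$. Let $g(s)$ be the sum of $2^{-\lambda|x|}$ over the strings accepted from $s$, which is finite. For each nonempty label $S$, choose a state $s_S$ with that label and minimal $g$. Define
$$\delta'(S,\gamma)=\Lambda(\delta_D(s_S,\gamma)),$$
and start at the label $S_0$ of the initial state of $D$. This gives a monitor $D'$ in superposed form that is no larger than $D$.

Put $G(S)=g(s_S)$ and $G(\varnothing)=0$. By minimality, every nonempty label $S$ satisfies
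$$G(S)\ge1+2^{-\lambda}\sum_\gamma G(\delta'(S,\gamma)).$$
Iterating gives $\sum_{x\in L(D')}2^{-\lambda|x|}\le G(S_0)$, so $h(D')\le\lambda$. Only finitely many monitors $D'$ can arise. One of them therefore serves for values of $\lambda$ arbitrarily close to $h(D)$. □

## 5 A Matching Lower Bound

**Theorem 3.** Let $0<\varepsilon<1$ and $\eta>0$. For all sufficiently large $n$, there is a property with at most $n$ non-error states for which every complete monitor $D$ with $h(D)\le(1+\varepsilon)h$ has size greater than $n^{1+1/\varepsilon-\eta}$. This holds

1. under erasure loss, with an alphabet that depends only on $\varepsilon$ and $\eta$, and
2. under hiding loss, with $\Gamma=\{0,1\}$ and $h\ge1/2$.

The proof needs two lemmas. The first says that a monitor lets many streams pass if its state predicts explainable streams badly.

**Lemma 4.** Let $X_1,\dots,X_r$ be random strings of length $\ell$ whose concatenation is always explainable. Let $s_j$ be the state of a complete monitor $D$ after $X_1\cdots X_j$. Then
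$$\log|L(D)_{r\ell}|\ge\sum_{j=1}^rH(X_j\mid s_{j-1}).$$

*Proof.* Generate a new stream block by block. When $D$ is in state $s$ after $j-1$ blocks, draw the next block from the law of $X_j$ given $s_{j-1}=s$. By induction, the state after $j$ blocks has the same law as $s_j$, so it is never the error state. By the chain rule, the entropy of the new stream is the sum on the right. □

The second lemma supplies the checksum functions. Identify the field $F$ of order $2^b$ linearly with $\{0,1\}^b$, and call its elements *digits*. Let $m\le Bb$. For $g\in F$ and $\ell_1,\dots,\ell_B\in\{0,\dots,b\}$ with sum $m$, define a map $F^B\to\{0,1\}^m$ by concatenating, for $i=1,\dots,B$, the first $\ell_i$ bits of $gu_i$. Let $\mathcal F$ be the family of these maps. It contains the zero map, and $|\mathcal F|\le2^b(b+1)^B$.

**Lemma 5.** Let $U\subseteq F^B$ have at least $Z=2^m(2b+2)^B$ elements. There are a nonempty $U'\subseteq U$ and an $f\in\mathcal F$ such that $H(f(u))\ge m-B$ for $u$ uniform in $U'$. ■

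*Proof (Theorem 3).* For an integer $J\ge7$, put
$$c=J^2,\qquad a=\lfloor(c-4J)/\varepsilon\rfloor,\qquad d=a+c+2,\qquad B=(J-1)(a+c).$$
As $J$ grows, $a/c$ tends to $1/\varepsilon$. Fix $J$ so large that $a\ge c$ and
$$\frac{B-5c}{(J+1)(c+3)}>1+\frac1\varepsilon-\eta.\tag{4}$$
Let $b$ be the largest multiple of $d$ with $(J+1)(c+3)b\le\log n$. From now on, only $b$ grows with $n$. We use $\mathcal F$ with $m=cb$, so each map outputs $c$ digits. For large $b$ we have $|\mathcal F|\le2^{2b}$. Fix a surjection from $F^2$ onto $\mathcal F$, so that two digits name a map.

**The property.** An execution is a sequence of *rounds*. A round consists of a *header* of 2 digits, a *payload* of $a$ digits and a *check* of $c$ digits. The payload and the check form its *body*. Let $z_j$ be the first $c$ payload digits of round $j$. Let $U_j\in F^B$ consist of the bodies of rounds $j-J+1,\dots,j-1$. The property requires
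$$\text{check of round }j=z_{j-J}+f_j(U_j),$$
where $f_j$ is named by the header of round $j-J$. Rounds with index at most $0$ are taken to have zero bodies and to name the zero map.

A DFA verifies this bit by bit. It stores its position in the round and the current digit. For each of at most $J+1$ pending checks, it also stores a header and a register of $c$ digits. The maps of $\mathcal F$ act on each digit separately, so the registers can be updated as digits arrive. For large $b$, the number of non-error states is at most
$$db\cdot2^b\cdot2^{(J+1)(c+2)b}\le2^{(J+1)(c+3)b}\le n.$$

In case 1, an event is a block of $d$ bits, and a round is observed as $\ell=b$ symbols. In case 2, an event is a bit, header bits come from a hidden copy of $\{0,1\}$, and a round is observed as $\ell=(a+c)b$ symbols.

Headers and payloads determine a correct execution. In case 1 there are also $2^b$ erasure patterns per round. So in both cases
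$$\ell h\le(a+3)b.\tag{5}$$
In case 2 the free payloads give $h\ge a/(a+c)\ge1/2$.

**A hard source.** Let $D$ be complete and of size at most $2^{(B-5c)b}$. By (4), it suffices to show that $h(D)>(1+\varepsilon)h$ for large $b$.

We feed $D$ a random stream in which all headers are lost and all bodies are seen. Let $X_j$ be the observed round $j$, and let $s_j$ be the state of $D$ after it. Each payload is uniform and independent of the past. We choose $f_j$ just before round $j$. The stream is explainable whatever we choose, provided $f_1,\dots,f_J$ are zero, because the lost headers can be filled in afterwards.

We alternate between $2J$ *plain* rounds, in which $f_j=0$, and $J^2$ *active* rounds.

First we show that, however the maps are chosen, every active round $j$ satisfies
$$\Pr[U_j=u]\le2^{(2c-B)b}\quad\text{for all }u.\tag{6}$$
Let $W_j$ consist of the bodies of rounds $j-J,\dots,j-1$. After $2J$ plain rounds, $W_j$ is a list of distinct payload digits, so it is uniform. Now suppose that no value of $W_j$ has more than $C$ times its uniform probability. The event that $W_{j+1}$ consists of $u$, a payload $p$ and a check $k$ implies
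$$U_j=u,\qquad\text{payload }j=p,\qquad z_{j-J}=k-f(u)\ \text{ for some }f\in\mathcal F.$$
Its probability is thus at most $|\mathcal F|\,C\,2^{-(B+a+c)b}$. So the factor $C$ grows by at most $2^{2b}$ per round. Over $J^2=c$ active rounds it stays at most $2^{2cb}$, which proves (6).

**Choosing the maps.** Consider an active round $j$. For each value $\sigma$ of the pair $(s_{j-1},z_{j-J})$, take the measure
$$u\mapsto\Pr[(s_{j-1},z_{j-J})=\sigma,\ U_j=u].$$
While its support has at least $Z$ points, apply Lemma 5 to the support to obtain $U'$ and $f$. Then subtract the largest multiple of the indicator of $U'$ that leaves the measure nonnegative. Each step shrinks the support. This writes the measure as a sum of uniform *pieces*, each with its own map, and a remainder supported on fewer than $Z$ points.

By (6), the total mass of all remainders is at most
$$2^{(B-5c)b}\cdot2^{cb}\cdot Z\cdot2^{(2c-B)b}=2^{-cb}(2b+2)^B=o(1).$$

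Given $\sigma$ and $U_j$, select a piece or the remainder, with probability proportional to its mass at $U_j$. Let $f_j$ be the map of the selected piece, or zero for the remainder. Conditioned on $\sigma$ and on a piece, $U_j$ is uniform on that piece and $z_{j-J}$ is fixed. The check then has entropy at least $cb-B$.

The payload is independent of the pair formed by $s_{j-1}$ and the check. Since conditioning does not increase entropy, every active round has
$$H(X_j\mid s_{j-1})\ge ab+(1-o(1))(cb-B),$$
uniformly in $j$. Every plain round has $H(X_j\mid s_{j-1})\ge ab$.

**Conclusion.** The active rounds form a fraction $J/(J+2)>1-2/J$ of all rounds. For large $b$, Lemma 4 gives
$$\ell\,h(D)\ge\big(a+c(1-3/J)\big)b=(a+c-3J)b.$$
By (5) and $J\ge7$,
$$(1+\varepsilon)\,\ell h\le(a+\varepsilon a+6)b\le(a+c-4J+6)b<(a+c-3J)b.$$
Hence $h(D)>(1+\varepsilon)h$. □

**Corollary 1.** Fix $0<\varepsilon<1$, and consider properties with at most $n$ non-error states, over arbitrary alphabets, under erasure loss. In the worst case, the smallest complete monitor with $h(D)\le(1+\varepsilon)h$ has size $n^{1+1/\varepsilon+o(1)}$.

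*Proof.* The lower bound is Theorem 3. If the property has arbitrarily long correct executions, the erasure patterns alone give $h\ge1$, and Theorem 1 applies. Otherwise every correct execution has length less than $n$, and counting events gives a complete monitor of size $n$ and entropy $0$. □

*Remark 2.* By Remark 1 and case 2 of Theorem 3, the same exponent is exact for over-approximating binary NFAs of entropy at least $1/2$.

## 6 Bounded Streams and Unknown Sources

Entropy is asymptotic, and it counts all streams equally. In practice streams may be short and their distribution unknown. A bound on the length lets us address both points.

**Theorem 4.** Fix $\Gamma$. For every $\psi$ over $\Gamma$, every $0<\varepsilon<1$ and every $t_0\ge2$, there is a complete monitor $D$ of size $(nt_0)^{O(1/\varepsilon)}$ such that
$$|L(D)_t|\le|L_t|^{1+\varepsilon}\qquad\text{and}\qquad P(L(D)_t)\le|L_t|^{\varepsilon}\,P(L_t)$$
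for all $t\le t_0$ and all time-homogeneous Markov chains $P$ on $\Gamma$. The monitor does not depend on $P$, and it can be computed in time $(nt_0)^{O(1/\varepsilon)}$.

*Proof.* The *type* of a string records its first symbol, its last symbol, and the number of occurrences of each two-symbol factor. The empty string has its own type. Strings of one type have the same length, and the same probability under every $P$. The type of a concatenation is determined by the types of its parts.

All strings below have length at most $t_0$. A *cell* is the set of strings of a given type that lead from a given state $p$ to a given state $q$. Let $K=n^2t_0^{O(1)}$ be the number of such triples. Let $w(y)$ be the size of the smallest cell containing $y$, or $\infty$ if there is none. For every finite $W$, at most $KW$ strings have $w(y)\le W$.

Put $G=K|\Gamma|$ and $M=\lceil G^{3/\varepsilon}\rceil$. Parse the stream from left to right, ending a phrase as soon as its value of $w$ exceeds $M$. There are at most $GM$ possible phrases.

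The state of $D$ is a triple $(\tau,r,y)$: the type of the stream so far, the number of finished phrases, and the unfinished phrase. Triples that no explainable stream reaches are replaced by the error state. After $t_0$ symbols, $D$ raises no new alarm. So $D$ is complete, and its size is at most $K^2M(t_0+1)+1$.

Fix a type $\tau$, and let $N$ be the number of explainable streams of that type. Suppose that a stream $x$ leads to a non-error state $(\tau,r,y)$. Some explainable stream $x'$ leads to the same state. Fix a run of $\psi$ on $x'$. It places each phrase of $x'$, and also $y$, in a cell. Replacing these parts by arbitrary members of their cells gives distinct explainable streams of type $\tau$. Hence
$$M^r\,w(y)\le N.$$

If $N<M$, then $r=0$ and $x=y=x'$, so $D$ is exact on this type. Otherwise let $\rho=\log N/\log M\ge1$. Then $r\le\rho$, and the number of possible streams $x$ is at most
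$$\sum_{0\le r\le\rho}(GM)^r\,\frac{KN}{M^r}\le G^{\rho+2}N\le G^{3\rho}N\le N^{1+\varepsilon}.$$
In both cases $D$ lets pass at most $|L_t|^\varepsilon N$ streams of type $\tau$, where $t$ is their length. Summing over types, with or without their probabilities, gives the two inequalities.

To compute $D$, process the cells in order of length. A cell of positive length is a union of shorter cells, each followed by one symbol. If one of these has more than $M$ members, so does the union. Thus we can list every cell with at most $M$ members, which determines the parser. A search of its product with $\psi$ finds the triples that explainable streams reach. □

## 7 Framework Instantiations

**Dropped counts and frequency counts.** Under dropped-count loss with any count bound, a property with arbitrarily long correct executions has $h\ge1$. For fixed $\varepsilon$, Theorem 1 then gives size $O(n^{1+1/\varepsilon}\log^2n)$. Frequency-count loss has a much larger alphabet. This affects the construction time, but $|\Gamma|$ does not appear in the bound on the number of states.

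**Merged objects.** Suppose that $m$ objects each follow a $k$-state property independently, and that object identities are lost. An NFA for the explainable streams only needs to count the objects in each state, so it has at most $(m+1)^k$ states. For fixed $k$ and $\varepsilon$, Theorem 1 and Lemma 1 give a monitor of size polynomial in $m$. Its current state occupies $O(\log m)$ bits.

**Random bursts.** Suppose that events are independent and identically distributed, and that an independent two-state Markov chain switches erasure on and off. The observed stream is then a Markov chain on $\Gamma$. If the optimal monitor is silent at a time $t\le t_0$ with probability $2^{-et}$, the monitor of Theorem 4 is silent with probability at most $2^{-(e-\varepsilon\log|\Gamma|)t}$. One monitor achieves this for all event frequencies, loss rates and mean burst lengths. The bound is informative when $e>\varepsilon\log|\Gamma|$.

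## 8 Related Work

The loss framework, the optimal monitor and the redirection of transitions to supersets are due to Kushwaha et al. [1]. Gange et al. [2] and Luchaup et al. [3] give heuristics for over-approximating a regular language by a small DFA. Češka et al. [4] reduce NFAs under a probabilistic error measure, show that the optimization problem is PSPACE-complete, and give greedy methods with error bounds computed for each instance. These works do not bound in advance the size needed for a given quality.

Dimitrova et al. [5] study approximations that are exact on short lassos, where determinization remains exponential in the worst case. Baburin and Cotterell [6] analyze the size of the exact subset construction. Wagner and Dean [7] measure the precision of intrusion detection models by an average branching factor, which is close in spirit to entropy.

It is classical that forbidding longer and longer factors approximates the entropy of a shift space from above [8]. The example in §2 shows that the factors may need length linear in $n$. The closest quantitative result that we know is by Sharan et al. [9]. They show that a window of $O((\log n)/\varepsilon)$ symbols predicts an $n$-state hidden Markov source with average KL error $\varepsilon$. The cost of $\log n$ bits per reset is the same phenomenon. Our monitors must in addition accept every explainable stream, our error is multiplicative, and our lower bound covers arbitrary uses of memory.

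Several tools come from elsewhere. Ending a phrase when its weight becomes small is the idea of Tunstall coding [10]. Calibrated potentials resemble the approximate eigenvectors of constrained coding [8]. Theorem 2 is a positional-strategy argument of the kind used for entropy games [11]. Lemma 5 applies the collision argument behind the leftover hash lemma [12] block by block. Extracting what a small memory has forgotten goes back to Nisan and Zuckerman [13]. The product structure obtained by fixing intermediate states, used in Theorem 4, is familiar from small-space sources [14].

## 9 Conclusion and Future Work

Complete monitors of polynomial size can come within any fixed factor $1+\varepsilon$ of the optimal entropy, for every finite state property and every loss model. Under erasure loss, and for $0<\varepsilon<1$, the worst-case size is $n^{1+1/\varepsilon+o(1)}$.

For other loss models the entropy can be polynomially small. Our upper bound then carries an extra factor $1/h\le2n^2$, and we do not know whether any of it is needed. It also remains to measure how large threshold monitors are on specifications used in practice.

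## References

1. P. Kushwaha, R. Purandare, M. B. Dwyer. Optimal runtime verification of finite state properties over lossy event streams. arXiv:2004.04214, 2020.
2. G. Gange, P. Ganty, P. J. Stuckey. Fixing the state budget: approximation of regular languages with small DFAs. ATVA, 2017.
3. D. Luchaup, L. De Carli, S. Jha, E. Bach. Deep packet inspection with DFA-trees and parametrized language overapproximation. INFOCOM, 2014.
4. M. Češka, V. Havlena, L. Holík, O. Lengál, T. Vojnar. Approximate reduction of finite automata for high-speed network intrusion detection. TACAS, 2018.
5. R. Dimitrova, B. Finkbeiner, H. Torfah. Approximate automata for omega-regular languages. ATVA, 2019.
6. I. Baburin, R. Cotterell. A close analysis of the subset construction. arXiv:2407.09891, 2024.
7. D. Wagner, D. Dean. Intrusion detection via static analysis. IEEE Symposium on Security and Privacy, 2001.
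8. D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
9. V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.
10. B. P. Tunstall. *Synthesis of Noiseless Compression Codes.* PhD thesis, Georgia Institute of Technology, 1967.
11. E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, V. Kozyakin. Entropy games and matrix multiplication games. STACS, 2016.
12. R. Impagliazzo, L. A. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.
13. N. Nisan, D. Zuckerman. Randomness is linear in space. *Journal of Computer and System Sciences* 52, 1996.
14. J. Kamp, A. Rao, S. Vadhan, D. Zuckerman. Deterministic extractors for small-space sources. STOC, 2006.
15. N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16, 1965.
16. M. B. Dwyer, M. Diep, S. Elbaum. Reducing the cost of path property monitoring through sampling. ASE, 2008.

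## Appendix

### A.1 Proof for §3

*Proof (Lemma 1).* Call a walk in $\psi$ *internal* if it stays within one strongly connected component. Every walk has at most $n-1$ transitions that are not internal.

**Case 1:** some state $p$ has two closed walks of equal length with different labels. This is a reachability question in the graph on $Q\times Q\times\{0,1\}$ whose last coordinate records whether the labels have differed. So it is decidable in polynomial time, and there is such a pair of length less than $2n^2$. The two walks can be concatenated freely, and $p$ is reachable. Hence $h\ge1/(2n^2)$.

**Case 2:** there is no such state. Let $p$ lie on a cycle with label $u$, where $1\le|u|\le n$. Any internal walk from $p$ extends to a nonempty closed walk with some label $w$, and $w^{|u|}=u^{|w|}$. So the label of the internal walk is a prefix of $uuu\cdots$.

Let $E$ be the set of labels of internal walks. It is closed under factors. It consists of $\mathit{nil}$ and the prefixes of at most $n$ periodic sequences, each of period at most $n$. Two such sequences that agree on their first $2n$ symbols are equal [15]. Thus $E$ is recognized with $O(n^2)$ states, by a prefix tree of depth $2n$ followed by cycles.

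The monitor runs this DFA, restarts it after each symbol that leaves $E$, and reports a violation at the $n$th restart. Its size is $O(n^3)$. On a run of $\psi$, each factor outside $E$ contains a transition that is not internal, so the monitor is complete. Each stream that it lets pass consists of at most $n$ strings of $E$ and $n-1$ further symbols. The number of such streams of length $t$ is polynomial in $t$. So the monitor has entropy $0$, and $h=0$. This proves (1) and (2).

For (3), suppose that $k\ge1$ strings of length $t$ label internal walks from $p$ to $q$. Append a fixed return walk of length less than $n$. The resulting closed walks can be concatenated freely, so $k\le2^{h(t+n)}$. The sum of $2^{-\lambda|x|}$ over the labels of internal walks from $p$ to $q$ is therefore at most $2^{hn}/(1-2^{h-\lambda})$. Every walk consists of at most $n$ internal walks joined by single transitions. Summing over their number, their endpoints and the joining symbols gives the bound. □

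### A.2 Proof for §5

*Proof (Lemma 5).* View $U$ as the set of leaves of its prefix tree. We prune the tree for $i=B,B-1,\dots,1$ in turn. Classify the nodes at depth $i-1$ by the integer part of the logarithm of their number of children. Of the $b+1$ classes, keep one with the most leaves below it, say the class $k_i$. Then keep exactly $2^{k_i}$ children of each node in that class.

Before this step, all surviving nodes at depth $i$ have equally many leaves below them. So the step loses a factor of at most $2(b+1)$. The final set $U'$ has
$$|U'|=2^{k_1+\dots+k_B}\ge|U|/(2b+2)^B\ge2^m.$$
Choose integers $0\le\ell_i\le k_i$ with sum $m$.

Let $u$ be uniform in $U'$. Given $u_1,\dots,u_{i-1}$, the digit $u_i$ is uniform on $2^{k_i}$ values. Let $Y_i$ be the first $\ell_i$ bits of $gu_i$. For uniform $g\in F$, two distinct digits give the same value of $Y_i$ with probability $2^{-\ell_i}$. So the conditional collision probability of $Y_i$, averaged over $g$, is at most
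$$2^{-k_i}+2^{-\ell_i}\le2^{1-\ell_i}.$$

Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, the average over $g$ of $H(Y_i\mid u_1,\dots,u_{i-1})$ is at least $\ell_i-1$. For each fixed $g$, the chain rule gives
$$H(Y_1,\dots,Y_B)\ge\sum_{i=1}^BH(Y_i\mid u_1,\dots,u_{i-1}).$$
Hence some $g$ has $H(Y_1,\dots,Y_B)\ge m-B$. □
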